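\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bg}{\mathbf{g}}
\DeclareMathOperator{\diag}{diag}

\title{Short convergence proofs for an unconstrained eigenvalue framework}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of Y.~Kim's theorem that gradient descent on $\frac12\langle \bx,A\bx\rangle+\frac\gamma2\|\bx\|^2-\gamma\|\bx\|$ converges, from every nonzero starting point, to an explicitly given eigenvector of the symmetric matrix $A$. The directions of the iterates converge as in the power method, and the iterates are recovered from their directions by a geometric series. No Hessian, descent inequality or compactness argument is needed. In the continuous setting, the same separation of direction and length solves Kim's nonlocal parabolic equation in closed form. We also give short proofs of the other theorems of the framework, with one exception: the convergence theorem for Newton's method is false as stated. We exhibit a cycle of period two and prove a corrected statement.
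\end{abstract}

\section{Introduction}

Let $A$ be a real symmetric $N\times N$ matrix with eigenvalues $\lambda_1\le\cdots\le\lambda_N$. To compute $\lambda_1$ without solving linear systems, Y.~Kim \cite{Kim} proposed to minimize
\begin{equation}\label{eq:FA}
F_A(\bx)=\frac12\langle \bx,A\bx\rangle+\frac\gamma2\|\bx\|^2-\gamma\|\bx\|,\qquad \gamma>\max(0,-\lambda_1).
\end{equation}
The result that achieves this aim, and which we take as the main theorem of \cite{Kim}, is its Theorem~2. It says that gradient descent with a fixed stepsize $0<\alpha<1/(\lambda_N+\gamma)$ converges from every $\bx_0\ne0$, and that the limit is the lowest nonzero eigencomponent of $\bx_0$, suitably rescaled. Theorem~6 of \cite{Kim} is its counterpart for the gradient flow of an elliptic operator. A power method selects the same direction, and this suggests a question: can these theorems be proved as simply as the convergence of the power method?

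Unconstrained variational principles for eigenvalues go back at least to G.~Auchmuty \cite{Au89,Au91}; see also \cite{MT}. The only proof of the full main theorem that we know is the original one. It keeps the segments between consecutive iterates away from the origin, bounds the Hessian on them, and deduces a descent inequality. It then extracts subsequences to show that $\|\bx_k\|$ converges, identifies the eigenvalue by contradiction, and finally finds the limiting direction. Among later works, X.~Liu and Y.~Xia \cite{LX} treat a closely related functional by a one-sided descent lemma and the avoidance of strict saddle points, which gives convergence to a minimizer with probability one. Y.~Jedra and D.~Shah \cite{JS} prove convergence of both direction and length for a quartic functional with an adaptive stepsize, where the length follows a nonlinear recursion resembling Heron's method.

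Our proof treats the direction first, by the classical comparison of eigencomponents used for the power method \cite[Chapter~4]{Par}. Two features of \eqref{eq:FA} make this enough. First, the iteration itself gives $\|\bx_k\|\ge\alpha\gamma$ for $k\ge1$, and the comparison needs no other information about the length. Second, the nonlinear part of $\nabla F_A$ depends only on the direction. Once the direction converges, what is left is a linear contraction with a convergent forcing term. The resulting proof, that of Theorem~\ref{thm:main} below, takes about ten lines, uses only the diagonalization of $A$, and also gives a rate.

The paper is arranged as follows. Section~\ref{sec:finite} treats matrices: the minimizers, gradient descent, and Newton's method. Section~\ref{sec:infinite} treats elliptic operators, where an explicit formula replaces the Galerkin construction of \cite{Kim}. Section~\ref{sec:examples} shows that the stepsize range in the main theorem is optimal, and gives the counterexample for Newton's method. Our Theorems~1--6 correspond to Theorems~1--6 of \cite{Kim}. All comments on that work refer to its arXiv text; we have not compared it with the author's later journal articles \cite{Kim19a,Kim19b}.

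\section{The eigenvalue problem in finite dimensions}\label{sec:finite}

Let $A,B$ be real symmetric $N\times N$ matrices with $B$ positive definite, and let $\lambda_1\le\cdots\le\lambda_N$ be the eigenvalues of $A\bx=\lambda B\bx$. We write $\langle\bx,\by\rangle_B=\langle\bx,B\by\rangle$, with norm $\|\cdot\|_B$, and $\|\cdot\|_{op}$ for the Euclidean operator norm. Throughout, $\gamma>\max(0,-\lambda_1)$, so that $A+\gamma B$ is positive definite. Set
\[
F_{A,B}(\bx)=\frac12\langle\bx,(A+\gamma B)\bx\rangle-\gamma\|\bx\|_B,
\]
so that $F_A=F_{A,I}$. When $B=I$, we denote by $P_\lambda$ the orthogonal projection onto $\ker(A-\lambda I)$ and put $\Sigma(\bx)=\{\lambda: P_\lambda\bx\ne0\}$.

We first describe the critical points. The proof of the main theorem does not use this description.

\begin{lemma}\label{lem:crit}
A vector $\bx\ne0$ is a critical point of $F_{A,B}$ if and only if $A\bx=\lambda B\bx$ and $\|\bx\|_B=\gamma/(\gamma+\lambda)$ for some $\lambda$. Moreover, for all $\bx$ and all $\lambda>-\gamma$,
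\begin{equation}\label{eq:square}
F_{A,B}(\bx)+\frac{\gamma^2}{2(\gamma+\lambda)}
=\frac12\langle\bx,(A-\lambda B)\bx\rangle+\frac{\gamma+\lambda}{2}\Big(\|\bx\|_B-\frac{\gamma}{\gamma+\lambda}\Big)^2 .
\end{equation}
The right side vanishes at a critical point with eigenvalue $\lambda$.
\end{lemma}

\begin{proof}
We have $\nabla F_{A,B}(\bx)=A\bx-\gamma(\|\bx\|_B^{-1}-1)B\bx$, which gives the first claim. For \eqref{eq:square}, expand the square.
\end{proof}

\begin{theorem}\label{thm:local}
Every local minimizer of $F_{A,B}$ is global, and the minimum value is $-\gamma^2/(2(\gamma+\lambda_1))$.
\end{theorem}

\begin{proof}
Since $F_{A,B}<0=F_{A,B}(0)$ on a punctured neighborhood of $0$, a local minimizer $\bx$ is a nonzero critical point. Let $\lambda$ be its eigenvalue. If $\lambda>\lambda_1$, take an eigenvector $\bq$ for $\lambda_1$ with $\|\bq\|_B=\|\bx\|_B$. Then $\langle\bx,\bq\rangle_B=0$, and
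\[
F_{A,B}(\bx\cos t+\bq\sin t)=F_{A,B}(\bx)-\tfrac12(\lambda-\lambda_1)\|\bx\|_B^2\sin^2t
\]
contradicts local minimality. So $\lambda=\lambda_1$. For this $\lambda$, the right side of \eqref{eq:square} is nonnegative everywhere and zero at $\bx$.
\end{proof}

\subsection{The gradient descent method}

Let $B=I$, and consider
\begin{equation}\label{eq:gd}
\bx_{k+1}=\bx_k-\alpha\nabla F_A(\bx_k)=\bx_k-\alpha\Big((A+\gamma I)\bx_k-\gamma\frac{\bx_k}{\|\bx_k\|}\Big).
\end{equation}
The following is the main theorem, with the endpoint stepsize included.

\begin{theorem}\label{thm:main}
Let $0<\alpha\le1/(\lambda_N+\gamma)$ and $\bx_0\ne0$. Put $\lambda_*=\min\Sigma(\bx_0)$ and $\bv=P_{\lambda_*}\bx_0/\|P_{\lambda_*}\bx_0\|$. Then no iterate of \eqref{eq:gd} vanishes, and
\[
\lim_{k\to\infty}\bx_k=\frac{\gamma}{\gamma+\lambda_*}\,\bv .
\]
\end{theorem}

\begin{proof}
Put $D=I-\alpha(A+\gamma I)$, $c=\alpha\gamma$, $r_k=\|\bx_k\|$ and $\by_k=\bx_k/r_k$. The eigenvalues $d_\lambda=1-\alpha(\lambda+\gamma)$ of $D$ lie in $[0,1)$, and \eqref{eq:gd} reads
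\begin{equation}\label{eq:two}
\bx_{k+1}=D\bx_k+c\,\by_k,\qquad\text{that is,}\qquad P_\lambda\bx_{k+1}=\Big(d_\lambda+\frac c{r_k}\Big)P_\lambda\bx_k .
\end{equation}
Every factor in parentheses is at least $c/r_k>0$. Hence $r_{k+1}\ge c$, and each $P_\lambda\bx_k$ is a positive multiple of $P_\lambda\bx_0$. For an eigenvalue $\lambda>\lambda_*$ and $k\ge1$, one step therefore multiplies $\|P_\lambda\bx_k\|/\|P_{\lambda_*}\bx_k\|$ by
\begin{equation}\label{eq:ratio}
\frac{d_\lambda+c/r_k}{d_{\lambda_*}+c/r_k}
=1-\frac{\alpha(\lambda-\lambda_*)}{d_{\lambda_*}+c/r_k}
\le1-\frac{\alpha(\lambda-\lambda_*)}2 .
\end{equation}
So all these ratios tend to $0$, which means that $\by_k\to\bv$. Now unroll \eqref{eq:two}. Since $\|D\|_{op}<1$ and $\|\by_k\|=1$, dominated convergence gives
\[
\bx_k=D^k\bx_0+c\sum_{j=0}^{k-1}D^j\by_{k-1-j}\ \longrightarrow\ c\sum_{j=0}^\infty D^j\bv=\frac{c}{1-d_{\lambda_*}}\,\bv=\frac{\gamma}{\gamma+\lambda_*}\,\bv .\qedhere
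\]
\end{proof}

The limit $\bx_*$ is a critical point by Lemma~\ref{lem:crit}. It is a global minimizer unless $\bx_0$ lies in the proper subspace $\ker P_{\lambda_1}$.

\begin{remark}
The proof contains a rate. Let $\theta_k$ be the angle between $\bx_k$ and $\bv$. If $\Sigma(\bx_0)=\{\lambda_*\}$, then $\theta_k=0$ for all $k$. Otherwise, let $\lambda_*+\delta$ be the second smallest element of $\Sigma(\bx_0)$. The left side of \eqref{eq:ratio} is at most $1$ for $k=0$ too, so
\[
\tan\theta_k\le(1-\alpha\delta/2)^{k-1}\tan\theta_0,\qquad k\ge1,
\]
whatever the size of $\|\bx_0\|$. Since $\|\bx_{k+1}-\bx_*\|\le\|D\|_{op}\|\bx_k-\bx_*\|+c\,\theta_k$, the iterates converge geometrically as well.
\end{remark}

\begin{corollary}
Let $B$ be positive definite and $0<\alpha\le1/(\lambda_N+\gamma)$. For every $\bx_0$ outside a proper subspace, the iteration $\bx_{k+1}=\bx_k-\alpha B^{-1}\nabla F_{A,B}(\bx_k)$ converges to a global minimizer of $F_{A,B}$.
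\end{corollary}

\begin{proof}
With $C=B^{-1/2}AB^{-1/2}$ we have $F_{A,B}(\bx)=F_C(B^{1/2}\bx)$, and the vectors $B^{1/2}\bx_k$ satisfy \eqref{eq:gd} for the matrix $C$.
\end{proof}

Without the factor $B^{-1}$, the eigencomponents are coupled, and here we do use a descent inequality. As in \cite{LX}, only an upper bound on the curvature is needed. To pass from limit points to a limit, a step omitted in \cite[Theorem~3]{Kim}, we verify an inequality of Polyak--\L ojasiewicz type \cite{Pol}.

\begin{theorem}\label{thm:gen}
Let $0<\alpha\le1/\|A+\gamma B\|_{op}$ and $\bx_0\ne0$. Then the sequence $\bx_{k+1}=\bx_k-\alpha\nabla F_{A,B}(\bx_k)$ is well defined and converges to a vector $\bx_*$ with $A\bx_*=\lambda B\bx_*$ and $\|\bx_*\|_B=\gamma/(\gamma+\lambda)$ for some $\lambda$.
\end{theorem}

\begin{proof}
Write $F=F_{A,B}$, $M=A+\gamma B$, $\bg_k=\nabla F(\bx_k)$ and $r_k=\|\bx_k\|_B$. As $I-\alpha M$ is positive semidefinite, $\langle\bx_{k+1},\bx_k\rangle\ge\alpha\gamma r_k$. Thus $\|\bx_{k+1}\|\ge\alpha\gamma r_k/\|\bx_k\|$, and the iterates stay away from $0$. The concave function $-\gamma\|\cdot\|_B$ lies below its tangent planes, so
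\begin{equation}\label{eq:descent}
F(\bx_{k+1})\le F(\bx_k)-\alpha\|\bg_k\|^2+\frac{\alpha^2}2\langle\bg_k,M\bg_k\rangle\le F(\bx_k)-\frac\alpha2\|\bg_k\|^2 .
\end{equation}
Since $F$ is coercive, $\{\bx_k\}$ is bounded, $F(\bx_k)$ decreases to some $F_\infty$, and $\bg_k\to0$. Every limit point is a nonzero critical point with value $F_\infty$. By Lemma~\ref{lem:crit}, they all have the same eigenvalue $\lambda$ and the same $B$-norm $r=\gamma/(\gamma+\lambda)$.

Let $S=A-\lambda B$, and let $\bp_k$ be the $B$-orthogonal projection of $\bx_k$ onto $\ker S$. Then $\|\bp_k\|_B\to r>0$. With $\varepsilon_k=(\gamma+\lambda)(r_k-r)/r_k$, we have
\[
\bg_k=S\bx_k+\varepsilon_kB\bx_k,\qquad \langle\bg_k,\bp_k\rangle=\varepsilon_k\|\bp_k\|_B^2 .
\]
Hence $\varepsilon_k$, and with it $r_k-r$ and $S\bx_k$, are $O(\|\bg_k\|)$. Diagonalizing $S$ shows that $\langle\bx,S\bx\rangle=O(\|S\bx\|^2)$. So \eqref{eq:square} and \eqref{eq:descent} give a constant $K>0$ such that $e_k=F(\bx_k)-F_\infty$ satisfies
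\[
0\le e_k\le K\|\bg_k\|^2\le\frac{2K}\alpha(e_k-e_{k+1})
\]
for large $k$. Thus $e_k$ decays geometrically, and so does $\|\bg_k\|^2\le2e_k/\alpha$. The steps $\alpha\|\bg_k\|$ are summable, and $\{\bx_k\}$ converges.
\end{proof}

In \cite[Theorem~3]{Kim}, the smallest eigenvalue of $B$ is normalized to $1$, and $\alpha<\big((\|A\|_{op}+\gamma)\|B\|_{op}^3\big)^{-1}$. That range is contained in ours.

\subsection{Newton's method}

Let $B=I$ again, and put $r_k=\|\bx_k\|$, $\by_k=\bx_k/r_k$ and $\sigma_k=\gamma(1/r_k-1)$. Newton's equation $\nabla^2F_A(\bx_k)(\bx_{k+1}-\bx_k)=-\nabla F_A(\bx_k)$ takes the form
\begin{equation}\label{eq:newton}
\Big(A-\sigma_kI+\frac\gamma{r_k}\by_k\by_k^T\Big)\bx_{k+1}=\gamma\by_k .
\end{equation}
The first part of \cite[Theorem~4]{Kim} asserts that, under the hypotheses of part~1 below, $\bx_k$ converges to an eigenvector. Section~\ref{sec:cycle} shows that this can fail. The correct statement has a second alternative, which resembles the exceptional case in the Parlett--Kahan theorem on the Rayleigh quotient iteration \cite[Chapter~4]{Par}.

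\begin{theorem}\label{thm:newton}
Consider the iteration \eqref{eq:newton} with $\bx_0\neq0$.
\begin{enumerate}
\item Let $\{\bx_k\}_{k\ge0}$ satisfy \eqref{eq:newton}. Suppose that no $\sigma_k$ is an eigenvalue of $A$ and that $r_k\to\eta>0$. Put $\sigma=\gamma(1/\eta-1)$. Then one of the following holds.
\begin{enumerate}
\item $\sigma\in\Sigma(\bx_0)$, and $\bx_k$ converges to an eigenvector for $\sigma$ of norm $\gamma/(\gamma+\sigma)$.
\item $\sigma$ is the midpoint of two consecutive elements $\sigma\pm h$ of $\Sigma(\bx_0)$, and there are unit eigenvectors $\bv_\pm$ for $\sigma\pm h$ such that
\[
\bx_k-\eta\big((-1)^k\sqrt\kappa\,\bv_-+\sqrt{1-\kappa}\,\bv_+\big)\to0,\qquad \kappa=\frac{h}{2(\gamma+\sigma)} .
\]
\end{enumerate}
\item Suppose that some $\sigma_k$ equals a simple eigenvalue $\lambda$ with unit eigenvector $\bq$, and that $\beta=\langle\bq,\bx_k\rangle\ne0$. Then $\bx_{k+1}=r_k^2\bq/\beta$. The next system is singular if and only if $|\beta|=\gamma(\gamma+\lambda_j)/(\gamma+\lambda)^2$ for some $\lambda_j<\lambda$. Otherwise $\bx_{k+2}=\pm\gamma\bq/(\gamma+\lambda)$, a critical point.
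\end{enumerate}
\end{theorem}

\begin{proof}
Moving the rank one term of \eqref{eq:newton} to the right side gives
\begin{equation}\label{eq:inverse}
(A-\sigma_kI)\bx_{k+1}=c_k\bx_k,\qquad c_k=\frac\gamma{r_k}\Big(1-\frac{\langle\by_k,\bx_{k+1}\rangle}{r_k}\Big),
\end{equation}
and taking the inner product of \eqref{eq:newton} with $\bx_k$ gives
\begin{equation}\label{eq:pair}
\langle(A+\gamma I)\bx_k,\bx_{k+1}\rangle=\gamma r_k .
\end{equation}

1. Since $A-\sigma_kI$ is invertible and $\bx_{k+1}\ne0$, we have $c_k\ne0$. Therefore
\[
\bx_k=\sum_{\lambda\in\Sigma(\bx_0)}a_k(\lambda)\frac{P_\lambda\bx_0}{\|P_\lambda\bx_0\|},\qquad a_{k+1}(\lambda)=\frac{c_k\,a_k(\lambda)}{\lambda-\sigma_k}\ne0 .
\]
If $|\mu-\sigma|<|\lambda-\sigma|$, each step multiplies $|a_k(\lambda)/a_k(\mu)|$ by $|\mu-\sigma_k|/|\lambda-\sigma_k|$, whose limit is less than $1$. The coefficients are bounded, so $a_k(\lambda)\to0$ unless $\lambda$ is an element of $\Sigma(\bx_0)$ nearest to $\sigma$.

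Suppose that there is one nearest element $\mu$, with coefficient $a_k$. Then $|a_k|\to\eta$, and \eqref{eq:pair} gives $(\gamma+\mu)a_ka_{k+1}\to\gamma\eta>0$. So the sign of $a_k$ is eventually constant, and $(\gamma+\mu)\eta=\gamma$, that is, $\mu=\sigma$. This is (a).

Suppose that there are two, $\sigma-h$ and $\sigma+h$, with coefficients $a_k$ and $b_k$. Taking norms in \eqref{eq:inverse} gives $|c_k|\to h$. Also $c_k\ge\frac\gamma{r_k}(1-r_{k+1}/r_k)$, and this lower bound tends to $0$. So $c_k\to h$, whence $a_{k+1}/a_k\to-1$ and $b_{k+1}/b_k\to1$. Now $a_k^2+b_k^2\to\eta^2$, while \eqref{eq:pair} gives
\[
(\gamma+\sigma+h)b_k^2-(\gamma+\sigma-h)a_k^2\to\gamma\eta=(\gamma+\sigma)\eta^2 .
\]
It follows that $a_k^2\to\kappa\eta^2$ and $b_k^2\to(1-\kappa)\eta^2$. Eventually $a_k$ alternates in sign and $b_k$ keeps its sign. This is (b).

2. The inner product of \eqref{eq:inverse} with $\bq$ gives $c_k=0$. So \eqref{eq:newton} holds exactly when $\bx_{k+1}\in\R\bq$ and $\langle\bx_k,\bx_{k+1}\rangle=r_k^2$, that is, when $\bx_{k+1}=r_k^2\bq/\beta$. The matrix of the next system has the eigenvalue $\gamma+\lambda>0$ on $\R\bq$, and the eigenvalues $\lambda_j-\sigma_{k+1}$, $\lambda_j\ne\lambda$, on $\bq^\perp$. Since $|\beta|\le r_k=\gamma/(\gamma+\lambda)$,
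\[
\gamma+\sigma_{k+1}=|\beta|(\gamma+\lambda)^2/\gamma\le\gamma+\lambda,
\]
which gives the criterion for singularity. In the nonsingular case the solution is $\gamma\by_{k+1}/(\gamma+\lambda)$, with $\by_{k+1}=\pm\bq$.
\end{proof}

In particular, the conclusion stated in \cite{Kim} holds whenever $\sigma$ is not the midpoint of two consecutive elements of $\Sigma(\bx_0)$.

\section{The eigenvalue problem in infinite dimensions}\label{sec:infinite}

\subsection{Elliptic operators in divergence form}

Let $\Omega\subset\R^d$ be bounded and open, and let
\[
Lu=-\sum_{i,j=1}^d\partial_i(a_{ij}\partial_ju)+cu,
\]
where $a_{ij},c\in L^\infty(\Omega)$, $c\ge0$, and $(a_{ij})$ is symmetric and uniformly positive definite. We denote the bilinear form of $L$ on $H_0^1(\Omega)$ by $a(\cdot,\cdot)$, and the inner product and norm of $L^2(\Omega)$ by $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$.

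As in \cite{Kim}, we use the standard spectral decomposition of $L$ (see \cite[Section~9.8]{Bre}). There are an orthonormal basis $\{\psi_j\}\subset H^1_0(\Omega)$ of $L^2(\Omega)$ and numbers $0<\lambda_1\le\lambda_2\le\cdots\to\infty$ with $L\psi_j=\lambda_j\psi_j$ weakly. A function $u\in L^2(\Omega)$ lies in $H_0^1(\Omega)$ if and only if $\sum_j\lambda_j\langle u,\psi_j\rangle^2<\infty$. This sum then equals $a(u,u)$, the square of an equivalent norm on $H_0^1(\Omega)$. For $\gamma>0$, set
\[
F_L(u)=\frac12a(u,u)+\frac\gamma2\|u\|_2^2-\gamma\|u\|_2,\qquad u\in H_0^1(\Omega).
\]

\begin{theorem}
Every local minimizer of $F_L$ is global.
\end{theorem}

\begin{proof}
A local minimizer $u$ is nonzero, since $F_L(t\psi_1)<0$ for small $t>0$. Its first variation gives $Lu=\lambda u$ with $\|u\|_2=\gamma/(\gamma+\lambda)$. If $\lambda>\lambda_1$, then $u\perp\psi_1$, and the value of $F_L$ at $u\cos t+\|u\|_2\psi_1\sin t$ is $F_L(u)-\frac12(\lambda-\lambda_1)\|u\|_2^2\sin^2t$, a contradiction. So $\lambda=\lambda_1$, and for every $v\in H_0^1(\Omega)$,
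\[
F_L(v)\ge\frac{\gamma+\lambda_1}2\|v\|_2^2-\gamma\|v\|_2\ge-\frac{\gamma^2}{2(\gamma+\lambda_1)}=F_L(u).\qedhere
\]
\end{proof}

\subsubsection{The associated parabolic equation}

The gradient flow of $F_L$ is
\begin{equation}\label{eq:pde}
u'=-(L+\gamma)u+\gamma\frac{u}{\|u\|_2},\qquad u(0)=u_0\ne0 .
\end{equation}

\begin{definition}
A weak solution of \eqref{eq:pde} on $[0,T]$ is a function $u$ in $L^2(0,T;H_0^1(\Omega))\cap C([0,T];L^2(\Omega))$, with $u'\in L^2(0,T;H^{-1}(\Omega))$ and $u(0)=u_0$, that satisfies the equation in $H^{-1}(\Omega)$ for almost every $t$ with $u(t)\ne0$.
\end{definition}

Nothing is required where $u(t)=0$, so uniqueness will hold under any convention for $u/\|u\|_2$ there. We solve \eqref{eq:pde} by rescaling the solution of the linear equation. This device is known from Oja's flow \cite{WE,YHM}, and from a heat equation with a cubic nonlocal term \cite[Section~4]{GPS}. Here the nonlinearity is homogeneous of degree zero, so the scale factor is a single integral.

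\begin{theorem}\label{thm:pde}
Let $u_0\in L^2(\Omega)$ be nonzero, and put
\[
w(t)=\sum_je^{-(\lambda_j+\gamma)t}\langle u_0,\psi_j\rangle\psi_j,\qquad
\rho(t)=1+\gamma\int_0^t\frac{ds}{\|w(s)\|_2}.
\]
Then $u=\rho w$ is the unique weak solution of \eqref{eq:pde} on every $[0,T]$. Moreover, let $\lambda_*$ be the smallest eigenvalue on whose eigenspace $u_0$ has a nonzero projection $p$. Then
\[
u(t)\to\frac{\gamma}{\gamma+\lambda_*}\,\frac p{\|p\|_2}\quad\text{in }H_0^1(\Omega)\text{ as }t\to\infty .
\]
\end{theorem}

\begin{proof}
The series shows that $w$ is continuous in $L^2(\Omega)$ and never zero, that $\int_0^\infty a(w,w)\,dt\le\frac12\|u_0\|_2^2$, and that $w'=-(L+\gamma)w$. Since $\rho$ is positive and $C^1$, the function $u=\rho w$ has the required regularity, and
\[
u'+(L+\gamma)u=\rho'w=\gamma\frac w{\|w\|_2}=\gamma\frac u{\|u\|_2}.
\]

Let $\tilde u$ be any weak solution, and let $[0,\tau]$ be an interval on which it has no zero. There each $\phi_j=\langle\tilde u,\psi_j\rangle$ is absolutely continuous and satisfies $\phi_j'=(\gamma/\|\tilde u\|_2-\lambda_j-\gamma)\phi_j$. Hence $\tilde u=\tilde\rho w$ with $\tilde\rho(t)=\exp\int_0^t\gamma\|\tilde u(s)\|_2^{-1}ds$. But $\tilde\rho(0)=1$ and $\tilde\rho'=\gamma\tilde\rho/\|\tilde u\|_2=\gamma/\|w\|_2$, so $\tilde u=u$ on $[0,\tau]$. By continuity, a first zero of $\tilde u$ would be a zero of $u$. There is none, so $\tilde u=u$ on $[0,T]$.

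Finally, put $m=\gamma+\lambda_*$. The sum $\sum_{\lambda_j>\lambda_*}\lambda_je^{-2(\lambda_j-\lambda_*)t}\langle u_0,\psi_j\rangle^2$ is finite for $t>0$ and decreases to $0$, so $e^{mt}w(t)\to p$ in $H_0^1(\Omega)$. By l'H\^opital's rule,
\[
\lim_{t\to\infty}\frac{\rho(t)}{e^{mt}}=\lim_{t\to\infty}\frac{\gamma}{m\,e^{mt}\|w(t)\|_2}=\frac\gamma{m\|p\|_2}.
\]
Multiplying the two limits finishes the proof.
\end{proof}

If $\lambda_1$ is simple and $\langle u_0,\psi_1\rangle\ne0$, the limit is $\pm\frac\gamma{\gamma+\lambda_1}\psi_1$. This is \cite[Theorem~6]{Kim}, which assumes $u_0\in H_0^1(\Omega)$ and gives convergence in $L^2(\Omega)$. With finite sums, the same proof gives the version for ordinary differential equations, \cite[Theorem~7]{Kim}.

\section{Explicit examples}\label{sec:examples}

Two exact computations show the limits of the preceding results.

\subsection{The stepsize in gradient descent}

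Suppose that $\alpha>1/(\lambda_N+\gamma)$, so that $d_{\lambda_N}<0$ in the notation of \eqref{eq:two}. If $\bx_0$ is an eigenvector for $\lambda_N$ of norm $\alpha\gamma/|d_{\lambda_N}|$, then $\bx_1=0$ and the iteration breaks down. Thus the range of $\alpha$ in Theorem~\ref{thm:main} cannot be enlarged for any $A$.

\subsection{A cycle of Newton's method}\label{sec:cycle}

Take $A=\diag(0,2)$, $\gamma=1$ and $\bx_k=\frac14\big((-1)^k,\sqrt3\big)^T$. Then $r_k=\frac12$ and $\sigma_k=1$ for all $k$. The matrix in \eqref{eq:newton} is
\[
H_k=\frac12\begin{bmatrix}-1&(-1)^k\sqrt3\\(-1)^k\sqrt3&5\end{bmatrix},\qquad \det H_k=-2,
\]
and $H_k\bx_{k+1}=\frac12\big((-1)^k,\sqrt3\big)^T=\by_k$. So $\{\bx_k\}$ is the uniquely determined Newton sequence starting at $\bx_0$. Its norm is constant and differs from the critical norms $1$ and $\frac13$. All hypotheses of the first part of \cite[Theorem~4]{Kim} hold, yet the sequence does not converge.

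The argument in \cite{Kim} deduces from a lower bound on $\min_j|\eta(1+\lambda_j/\gamma)-1|$ that $\eta$ lies above or below all the relevant numbers $\gamma/(\gamma+\lambda_j)$. In the example, $\eta$ lies between two of them.

\section{Conclusion}

We proved Kim's convergence theorem for gradient descent, for every nonzero starting point and arbitrary multiplicities, from one ratio estimate and one geometric series. The proof rests on the fact that the nonlinear term $\gamma\bx/\|\bx\|$ is parallel to $\bx$ and independent of its length. The same fact solves the parabolic equation explicitly, which gives existence, uniqueness and the limit together. For Newton's method, comparing eigencomponents shows that, as long as no shift is an eigenvalue, convergence of the norms to a positive limit forces convergence either to an eigenvector or to an explicit cycle of period two.

\end{document}
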